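\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tod}{\overset{\mathcal{D}}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Multilevel Regression of Covariance Matrix Outcomes with Unknown Projections: Asymptotic Normality and a Sharp Limit on the Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel Covariate-Assisted Principal Regression (MCAP) relates covariance matrices to covariates through a random projection in each cluster. Its estimators are known to be asymptotically normal when the projections are given and the number of clusters, $m$, is of smaller order than the number of observations per cluster, $N$. For unknown projections, only consistency is available. This paper constructs bias-corrected estimators that are asymptotically normal with unknown projections whenever $\log m\le c(\log N)^2$, so that $m$ may exceed every power of $N$. The means and variances of the random effects are estimated as well as if the projections were known. So are the fixed effects when the projections are eigenvectors. Limit distributions are also obtained for the mean direction, the concentration, and each cluster's projection. The growth condition is sharp up to its constant. If $\log m$ is of larger order than $(\log N)^2$, no parameter of the random-effect distributions can be estimated at a polynomial rate.
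\end{abstract}

\section{Introduction}

In studies of brain functional connectivity, the outcome for each scan is a covariance matrix. Covariate-assisted principal (CAP) regression looks for a projection whose variance is log-linear in the covariates \citep{zhao21}. \citet{zhao24} treated repeated scans with a common projection, and \citet{hoff} proposed a hierarchical model for eigenvectors that vary between groups. The MCAP model of \citet{green} gives each cluster its own projection, drawn from a von Mises-Fisher distribution, together with a random intercept and random slopes.

Suppose there are $m$ clusters, each with at least $n$ units, and each unit has at least $T$ observations. Theorem~1 of \citet{green} gives normal limits for the regression coefficients and variance components when all projections are known, $m,n,T\to\infty$, and $m/(nT)\to0$. Their Theorem~2 gives consistency for unknown projections under an identifiability condition. They leave inference on the projections open.

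Unknown projections are incidental parameters in the sense of \citet{ns}. The error in one cluster is small, but its bias does not average out over clusters. In panel models, \citet{hn} remove the leading bias, and \citet{bjw} remove it to any fixed order by orthogonalization and sample splitting. The latter method allows polynomially many clusters, each with a nuisance parameter of bounded dimension. \citet{bdpw} give an infinite-order correction for average effects. For mixed models with an observed scalar response, \citet{gml} need no restriction on the relative growth rates. In MCAP the scalar response depends on the unknown projection, and every unit has its own nuisance covariance matrix. The nuisance dimension of a cluster can thus be proportional to its sample size.

We prove asymptotic normality for all MCAP parameters with unknown projections under $\log m\le c(\log N)^2$, where $N\ge nT$ is the smallest number of observations in a cluster. Either $n$ or $T$ may stay bounded. We also prove that no estimator can improve this condition, apart from the constant.

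The correction estimates a Taylor polynomial without bias. This is an established device in functional estimation; see \citet{kl}, and \citet{kol} for higher-order bias reduction for covariance functionals. The unbiased estimators come from the matrix Bessel function of \citet{herz} and \citet{james}. The lower bound uses mixtures with matching moments, as in \citet{lns} and \citet{cl}. The work specific to this paper is to control a correction of growing order uniformly in the number of nuisance matrices, and to match moments while the random effects remain exactly normal and von Mises-Fisher.

Section~\ref{sec:mot} describes two features of the problem that shape the method. Section~\ref{sec:model} gives the model, the estimators and the two theorems. Section~\ref{sec:ex} checks the assumptions in an example, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Appendix.

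\section{Motivation: Many Clusters and Unobserved Signs}\label{sec:mot}

The lifespan analysis of \citet{green} has $17$ large age clusters. If clusters are families, or subjects scanned several times, there may be thousands of clusters with a few hundred observations each. The condition $m/(nT)\to0$ does not describe such designs.

A second difficulty is that the projections $\gamma_i$ and $-\gamma_i$ fit the data equally well. Suppose the axes $\pm\gamma_i$ were known exactly and the signs were chosen to maximize the von Mises-Fisher likelihood. Writing $\gamma$ for the mean direction, the mean resultant length would be at least
\[
 m^{-1}\sum_i|\gamma^\top\gamma_i|\longrightarrow\E|\gamma^\top\gamma_i|>\E(\gamma^\top\gamma_i).
\]
The concentration would be overestimated even in the limit. We therefore use the likelihood of the axes, which requires no sign convention for the $\gamma_i$.

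\section{Model and Methods}\label{sec:model}

Section~\ref{sub:meth} introduces the criterion and the unbiased estimation of polynomials. Sections~\ref{sub:alg} and~\ref{sub:inf} define the estimators and their standard errors. Section~\ref{sub:asy} states the results.

For cluster $i\le m$, unit $j\le n_i$ and $t\le T_{ij}$, we observe $y_{ijt}\in\mathbb{R}^p$, with $p\ge2$. Let $\cF$ be the $\sigma$-field generated by all random effects and covariance matrices. Given $\cF$, the observations are independent and $y_{ijt}\sim\cN(0,\Sigma_{ij})$. The MCAP model is
\begin{equation}\label{eq:model}
 \log(\gamma_i^\top\Sigma_{ij}\gamma_i)=\mu_{ij}:=\beta_0+x_{1ij}^\top\beta_1+x_{2ij}^\top(\beta_2+\vartheta_i)+\varepsilon_i .
\end{equation}
The variables $\varepsilon_i\sim\cN(0,\sigma^2)$, $\vartheta_i\sim\cN(0,\Omega)$ and $\gamma_i$ are mutually independent. The unit vector $\gamma_i$ has the von Mises-Fisher density $C_p(\kappa)\exp(\kappa\gamma^\top v)$. No parametric form is imposed on the conditional law of the $\Sigma_{ij}$ given the random effects. This law and the design may change with $m$.

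The covariates are deterministic, and all dimensions are fixed. Split $x_{1ij}$ into a unit-level part $x^u_{ij}$ and a cluster-level part $x^c_i$, with coefficients $\beta_u$ and $\beta_c$. Then $\mu_{ij}=z_{ij}^\top\eta_i$ for the stacked vectors
\[
 z_{ij}=(1,\,x_{2ij},\,x^u_{ij}),\qquad
 \eta_i=(\beta_0+x_i^{c\top}\beta_c+\varepsilon_i,\ \beta_2+\vartheta_i,\ \beta_u)\in\mathbb{R}^d .
\]
The blocks of a generic $\eta$ are denoted by $(\eta_0,\eta_2,\eta_u)$. Put
\[
 N_i=\sum_jT_{ij},\quad N=\min_iN_i,\quad w_{ij}=\frac{T_{ij}}{N_i},\quad
 Q_i=\sum_jw_{ij}z_{ij}z_{ij}^\top,\quad S_{ij}=\frac1{T_{ij}}\sum_ty_{ijt}y_{ijt}^\top .
\]

\subsection{Methods}\label{sub:meth}

For an array $A=(A_j)_{j\le n_i}$ of positive definite matrices and a unit vector $v$, let
\[
 \ell_i(v,\eta;A)=\sum_jw_{ij}\bigl\{z_{ij}^\top\eta+e^{-z_{ij}^\top\eta}\,v^\top A_jv\bigr\}-\log\sum_jw_{ij}\,v^\top A_jv .
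\]
This is the CAP criterion of \citet{zhao21}, with its normalization by the average covariance matrix absorbed into the last term. Write $S_i=(S_{ij})_j$ and $\Sigma_i=(\Sigma_{ij})_j$.

Suppose $T_{ij}\ge p$. Divide the observations of each unit into blocks $b$ of sizes $t_b\in[p,2p)$, with $t_b\times p$ data matrices $Y_b$. For a complex symmetric matrix $Z=BB^\top$, define
\[
 G_b(Z)=\int\cosh\{\sqrt2\,\tr(O^\top Y_bB)\}\,dO,
\]
where $O$ is uniform on the $t_b\times p$ matrices with orthonormal columns. Appendix~\ref{app:details} shows that $G_b$ is an entire function of $Z$ with conditional mean $\exp\{\tr(Z\Sigma_{ij})\}$ when $b$ belongs to unit $j$. For an array $Z=(Z_j)$, put
\[
 \langle Z,A\rangle=\sum_j\tr(Z_jA_j),\qquad
 \mathcal{G}_i(Z)=\prod_j\ \prod_{b\text{ in unit }j}G_b(t_bZ_j/T_{ij}).
\]
Define a linear functional $U_i$ on polynomials in $A$ by $U_i[1]=1$ and
\begin{equation}\label{eq:U}
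 U_i\Bigl[\prod_{l=1}^k\langle Z^{(l)},A\rangle\Bigr]
 =\partial_{s_1}\cdots\partial_{s_k}\,\mathcal{G}_i\Bigl(\sum_ls_lZ^{(l)}\Bigr)\Big|_{s=0}.
\end{equation}
Then $\E(U_i[P]\mid\cF)=P(\Sigma_i)$ for every $\cF$-measurable polynomial $P$, and $U_i[P]=P(S_i)$ if $P$ is affine.

\subsection{Algorithm}\label{sub:alg}

Set $K=3+\lceil3\log m/\log N\rceil$. This order is bounded when $m$ is polynomial in $N$. Let $W_i=(N_i/2)\{(Q_i^{-1})_{uu}\}^{-1}$ and $\cW=\sum_iW_i$, and let $\bar\kappa$ be a fixed upper bound for $\kappa$.

\begin{description}
\item[Step 1 (Cluster fits).] Minimize $\ell_i(v,\eta;S_i)$, and call the minimizing direction $\hat v_i$. If the Hessian is nonsingular, the minimizer continues to a critical point $(v_i(A),\eta_i(A))$ that is analytic in $A$ near $S_i$.

\item[Step 2 (Correction).] For an analytic function $\varphi(v,\eta)$ that is even in $v$, let $P$ be the degree-$K$ Taylor polynomial of $A\mapsto\varphi(v_i(A),\eta_i(A))$ at $S_i$. Put $[\varphi]_i=U_i[P]$, treating the coefficients of $P$ as constants. If the Hessian is singular, use the uncorrected value.

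\item[Step 3 (Regression parameters).] Put
\begin{gather*}
 \hat\beta_0=\frac1m\sum_i[\eta_0]_i,\qquad
 \hat\beta_2=\frac1m\sum_i[\eta_2]_i,\qquad
 \hat\beta_u=\cW^{-1}\sum_iW_i[\eta_u]_i,\\
 \hat\beta_c=\Bigl(\sum_ix_i^cx_i^{c\top}\Bigr)^{-1}\sum_ix_i^c[\eta_0]_i,\qquad
 \hat\Omega=\frac1m\sum_i[\eta_2\eta_2^\top]_i-\hat\beta_2\hat\beta_2^\top,\\
 \hat\sigma^2=\frac1m\sum_i\bigl\{[\eta_0^2]_i-(\hat\beta_0+x_i^{c\top}\hat\beta_c)^2\bigr\}.
\end{gather*}

\item[Step 4 (Direction parameters).] Let $\hat\zeta$ maximize
\[
 \hat{\mathcal L}(\zeta)=\log C_p(\|\zeta\|)+\frac1m\sum_i[\log\cosh(\zeta^\top v)]_i
\]
over $\|\zeta\|\le\bar\kappa$. Put $\hat\kappa=\|\hat\zeta\|$ and $\hat\gamma=\hat\zeta/\hat\kappa$.
\end{description}

Steps 1 and 2 use the same observations. No sample is held out.

\subsection{Inference}\label{sub:inf}

Let $w_{ij}\hat D_{ijk}$ be the symmetric gradient, with respect to $A_j$ at $S_i$, of the $k$th coordinate of $(v_i(A),\eta_i(A))$. Define $\hat V_i$ by
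\begin{equation}\label{eq:Vhat}
 (\hat V_i)_{kl}=\frac2{N_i^2}\sum_j\frac1{T_{ij}-1}\sum_{s\ne t}
 (y_{ijs}^\top\hat D_{ijk}y_{ijt})(y_{ijs}^\top\hat D_{ijl}y_{ijt}).
\end{equation}
Its blocks for $v$ and $\eta_u$ are $\hat V_{i,v}$ and $\hat V_{i,u}$. The variance of $\hat\beta_1=(\hat\beta_u,\hat\beta_c)$ is estimated by
\[
 \hat V=\diag\Bigl\{\cW^{-1}\Bigl(\sum_iW_i\hat V_{i,u}W_i\Bigr)\cW^{-1},\ \ \hat\sigma^2\Bigl(\sum_ix_i^cx_i^{c\top}\Bigr)^{-1}\Bigr\}.
\]
A confidence region for $\pm\gamma_i$ consists of the unit vectors $v$ with $v^\top\hat V_{i,v}^+v\le\chi^2_{p-1,1-\alpha}$, where $+$ denotes the Moore-Penrose inverse.

\subsection{Asymptotic properties}\label{sub:asy}

The strength of identification in cluster $i$ is measured by the gap
\[
 g_i=\inf_{\|v\|=1,\ v\ne\pm\gamma_i}\frac{\Phi_i(v)-\Phi_i(\gamma_i)}{1-(v^\top\gamma_i)^2},
 \qquad \Phi_i(v)=\min_\eta\ell_i(v,\eta;\Sigma_i).
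\]

\begin{assumption}\label{ass}
There are constants $C_0,C_1\ge1$ such that the following hold.
\begin{description}
\item[(A1)] $T_{ij}\ge p$, $\|z_{ij}\|\le C_0$, $\|x_i^c\|\le C_0$ and $Q_i\succeq I/C_0$. Also $\sum_ix_i^c=0$ and $m^{-1}\sum_ix_i^cx_i^{c\top}\succeq I/C_0$.
\item[(A2)] $\sigma^2>0$, $\Omega\succ0$ and $0<\kappa<\bar\kappa$.
\item[(A3)] For all $i,j$ and $t\ge0$, both $\PP(\|\log\Sigma_{ij}\|>t)$ and $\PP(g_i<e^{-t})$ are at most $C_1e^{-t^2/C_1}$.
\end{description}
\end{assumption}

Condition (A3) is a quantitative, cluster-by-cluster counterpart of the unique-minimizer and simple-eigenvalue conditions of \citet{green}. Bounded eigenvalues cannot be assumed, because \eqref{eq:model} makes $\gamma_i^\top\Sigma_{ij}\gamma_i$ log-normal. The condition allows the same kind of tail for all eigenvalues and for the gap. It does not require $\gamma_i$ to be an eigenvector.

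\textit{Asymptotic normality.} Let $\cJ_n$ be the profile information for $\beta_1$ with known projections, from equation (8) of \citet{green}. With $\Xi=\diag(\sigma^2,\Omega)$, it is the Schur complement defined by
\begin{equation}\label{eq:J}
 \lambda^\top\cJ_n\lambda=\sum_i\min_b\Bigl[\sum_j\frac{T_{ij}}2\{x_{1ij}^\top\lambda-(1,x_{2ij}^\top)b\}^2+b^\top\Xi^{-1}b\Bigr].
\end{equation}
With $X=\gamma^\top\gamma_i$, put $\mathcal I_1=\Var\{X\tanh(\kappa X)\}$ and $\mathcal I_2=\E\{(1-X^2)\tanh^2(\kappa X)\}/(p-1)$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there is $c_*>0$, depending only on $C_0$, $C_1$ and the dimensions, with the following property. If $m\to\infty$ and
\begin{equation}\label{eq:growth}
 \log m\le c_*(\log N)^2,
\end{equation}
then:
\begin{enumerate}[(i)]
\item $\hat V^{-1/2}(\hat\beta_1-\beta_1)\tod\cN(0,I)$. If $\gamma_i$ is an eigenvector of $\Sigma_{ij}$ for all $i,j$, then also $\cJ_n^{1/2}(\hat\beta_1-\beta_1)\tod\cN(0,I)$.
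\item $\sqrt m(\hat\beta_0-\beta_0)\tod\cN(0,\sigma^2)$.
\item $\sqrt m(\hat\sigma^2-\sigma^2)\tod\cN(0,2\sigma^4)$.
\item $\sqrt m(\hat\beta_2-\beta_2)\tod\cN(0,\Omega)$.
\item $\sqrt m\,\mathrm{vec}(\hat\Omega-\Omega)\tod\cN\{0,(I+\mathbf K)(\Omega\otimes\Omega)\}$, with $\mathbf K$ the commutation matrix.
\item $\sqrt m(\hat\kappa-\kappa)\tod\cN(0,1/\mathcal I_1)$. With the sign chosen so that $\hat\gamma^\top\gamma\ge0$,
\[
 \sqrt m(\hat\gamma-\gamma)\tod\cN\{0,(I-\gamma\gamma^\top)/(\kappa^2\mathcal I_2)\}.
\]
\item $\gamma_i^\top\hat V_{i,v}^+\gamma_i\tod\chi^2_{p-1}$ for each fixed $i$.
\end{enumerate}
The estimators in (ii)--(vi) differ by $o_p(m^{-1/2})$ from the maximum likelihood estimators based on direct observation of all $\eta_i$ and $\pm\gamma_i$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Parts (ii)--(v) and the second statement of (i) are the limits that \citet{green} obtain for known projections. Their condition $m/(nT)\to0$ implies $\log m\le\log N$ eventually, and hence \eqref{eq:growth}. Parts (vi) and (vii) supply the inference on directions that they leave open. The proof also applies when the parameter varies with $m$ and converges to a value satisfying (A2).

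\textit{Sharpness.} Let $\psi=(\beta_0,\sigma^2,\beta_2,\Omega,\kappa\gamma)$ collect the parameters in (ii)--(vi).

\begin{theorem}\label{thm:lower}
Fix $C_0$ and a parameter $(\beta_1,\psi)$ satisfying (A2), with $\beta_u\ne0$. There is a constant $C_1$ for which the following holds. Let $0<a\le1/2$, and take any designs satisfying (A1) with $m\to\infty$ and
\[
 \log m\ge\frac2a\Bigl(\log\max_iN_i\Bigr)^2 .
\]
Let $\|\psi_m-\psi\|\le m^{-a}$. For large $m$ there are two models satisfying Assumption~\ref{ass}, with parameters $(\beta_1,\psi)$ and $(\beta_1,\psi_m)$, whose data distributions are at total variation distance $O(m^{-2})$. In both models the clusters are independent and $\gamma_i$ is an eigenvector of every $\Sigma_{ij}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It follows that none of the parameters in (ii)--(vi) can be estimated with error $o_p(m^{-a})$ uniformly over the models allowed by Assumption~\ref{ass} with parameter near $\psi$. Suppose all $N_i$ equal $N$. Taking $a=2/5$ shows that root-$m$ estimation is impossible once $\log m\ge5(\log N)^2$. If $\log m/(\log N)^2\to\infty$, every polynomial rate is impossible.

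\section{An Example}\label{sec:ex}

When $\gamma_i$ is a common eigenvector, the gap can be checked on its orthogonal complement. Let $H_i=\sum_jw_{ij}\Sigma_{ij}$.

\begin{lemma}\label{lem:gap}
Suppose $\gamma_i$ is an eigenvector of every $\Sigma_{ij}$, and $\Phi_i(u)\ge\Phi_i(\gamma_i)+\delta$ for all unit vectors $u\perp\gamma_i$, where $\delta\ge0$. Then $g_i\ge\delta\,\lambda_{\min}(H_i)/\lambda_{\max}(H_i)$.
\end{lemma}

The proof is in Appendix~\ref{app:gap}. Take $\Sigma_{ij}=e^{\mu_{ij}}\gamma_i\gamma_i^\top+\Psi_i$, where $\Psi_i\gamma_i=0$ and the other eigenvalues of $\Psi_i$ have fixed log-normal laws. With $\bar\mu_i=\sum_jw_{ij}\mu_{ij}$,
\[
 \Phi_i(u)=1\quad(u\perp\gamma_i),\qquad \Phi_i(\gamma_i)=1-\log\sum_jw_{ij}e^{\mu_{ij}-\bar\mu_i}.
\]
Suppose $\beta_u\ne0$. By (A1) and the elementary inequality
\begin{equation}\label{eq:elem}
 e^{t}-1-t\ge t^2/(2+|t|),\qquad t\in\mathbb R,
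\end{equation}
the difference $\Phi_i(u)-\Phi_i(\gamma_i)$ is at least a positive constant. The logarithms of the eigenvalues of $H_i$ have Gaussian tails, so (A3) holds.

\section{Discussion}\label{sec:disc}

Theorems~\ref{thm:main} and~\ref{thm:lower} place the boundary for root-$m$ inference in MCAP at $\log m\asymp(\log N)^2$. Below it, estimating the projections has no first-order cost for the random-effect parameters.

The results have limitations. They concern the estimators of Section~\ref{sub:alg}, and we claim no limit law for the hierarchical likelihood estimator. Each cluster must identify its own projection, which requires covariates that vary within the cluster and affect the projected variance. The boundary refers to the tail class (A3), and the constants on its two sides do not match. When the projections are not eigenvectors, $\hat\beta_u$ is not claimed to be efficient. Finally, the constant $c_*$ is small, high-order derivatives are costly to compute, and no numerical study has been carried out.

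\appendix
\section*{Appendix}

\section{Theory and Proof}

\subsection{Preliminary lemmas}

Assume the conditions of Theorem~\ref{thm:main}, so that $N\to\infty$. For cluster $i$, put $L=N_i^\tau$, where $\tau>0$ is a small constant. We write $x\lesssim y$ if $x\le L^Cy$ for all large $m$, uniformly in $i$, where $C$ depends only on $C_0$ and the dimensions. Only finitely many exponents $C$ occur, and none depends on $\tau$. We choose $\tau$ so that each of them satisfies $L^C\le N_i^{1/10}$, and set $c_*=\tau^2/(4C_1)$. Then $K\le L$ and $\log m\le L$ for large $m$.

Let $\cE\in\cF$ be the event that $L^{-1}I\preceq\Sigma_{ij}\preceq LI$ and $g_i\ge1/L$ for all $i,j$. By (A3), for large $m$,
\[
 \PP(\cE^c)\le\sum_i(N_i+1)C_1e^{-\tau^2(\log N_i)^2/C_1}\le m\,e^{-2c_*(\log N)^2}\to0 .
\]
In this subsection we condition on $\cF$ and assume $\cE$. The conditional $L^\nu$ norm is $\|\cdot\|_\nu$. We drop $i$ from $\Sigma_{ij},S_{ij},w_{ij},z_{ij},\mu_{ij},Q_i,H_i,\ell_i,U_i$ and $\mathcal G_i$.

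\textit{A space of summaries.} Let $\eta^\circ=(\log L,0,\dots,0)$. For $s\in[1/L,L]$ we have $t+se^{-t}\ge|t|-2\log L$. By (A1), $\sum_jw_j|z_j^\top\eta|\ge\|\eta\|/C_0^2$. Hence there is $\bar r=C\log L$, larger than $\|\eta^\circ\|$ and $\|\eta_i\|$, such that
\begin{equation}\label{eq:coer}
 \ell(v,\eta;\Sigma)\ge\ell(v,\eta^\circ;\Sigma)+1\qquad\text{for }\|v\|=1,\ \|\eta\|=\bar r.
\end{equation}
For an index $\lambda=(\alpha,k,l)$, with $\alpha\in\mathbb N_0^d$ and $k,l\le p$, define
\[
 \theta_\lambda(A)=\sum_jw_j(z_j/C_0)^\alpha(A_j)_{kl},\qquad
 \omega_\lambda=\{C_0(\bar r+1)\}^{|\alpha|}/\alpha!\,.
\]
Let $\mathbb B$ be the complex Banach space of sequences with norm $\|\theta\|=\sum_\lambda\omega_\lambda|\theta_\lambda|$. The total weight is $\bar\omega=p^2e^{dC_0(\bar r+1)}\lesssim1$. Put $\theta^*=\theta(\Sigma)$ and $\hat\theta=\theta(S)$, so that $\|\theta^*\|\lesssim1$.

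Write $\theta_\alpha$ for the matrix with entries $\theta_{(\alpha,k,l)}$, and $\bar z=\sum_jw_jz_j$. Expanding the exponential shows that $\ell(v,\eta;A)$ is the value at $\theta(A)$ of
\begin{equation}\label{eq:ext}
 \ell(v,\eta;\theta)=\bar z^\top\eta+\sum_\alpha\frac{(-C_0\eta)^\alpha}{\alpha!}v^\top\theta_\alpha v-\log(v^\top\theta_0v).
\end{equation}
The series converges for all $\theta\in\mathbb B$ and complex $\|\eta\|\le\bar r+1$.

Let $\Gamma$ have orthonormal columns spanning $\gamma_i^\perp$. We use local coordinates $\xi=(a,\eta-\eta_i)$, with $v=(\gamma_i+\Gamma a)/\sqrt{1+a^\top a}$. Let $\cH$ be the Hessian of $\ell(\cdot;\theta^*)$ at $\xi=0$.

\begin{lemma}\label{lem:hol}
We have $\|\cH\|+\|\cH^{-1}\|\lesssim1$. There are a radius $r$ with $1/r\lesssim1$ and a holomorphic map $(v(\theta),\eta(\theta))$ on $\|\theta-\theta^*\|<r$, which equals $(\gamma_i,\eta_i)$ at $\theta^*$ and stays within $1/L$ of this value. If $A$ is a positive definite array and $\theta=\theta(A)$ lies in this ball, then $(\pm v(\theta),\eta(\theta))$ are the only minimizers of $\ell(\cdot;A)$, and the Hessian there is nonsingular.
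\end{lemma}

\begin{proof}
Since $t+se^{-t}$ is minimized at $t=\log s$ and $g_i>0$, the point $(\gamma_i,\eta_i)$ minimizes $\ell(\cdot;\Sigma)$. Take real $(v,\eta)$ with $\|v\|=1$ and $v^\top\gamma_i\ge0$, and let $\Delta=\ell(v,\eta;\Sigma)-\ell(\gamma_i,\eta_i;\Sigma)$. The gap gives $\|v-\gamma_i\|^2\le2L\Delta$.

Put $x=\|\eta-\eta_i\|$, $t_j=z_j^\top(\eta-\eta_i)$ and $s_j=e^{-\mu_j}v^\top\Sigma_jv$. Then $s_j\ge L^{-2}$ and $|s_j-1|\lesssim\sqrt\Delta$. By \eqref{eq:elem} and (A1),
\begin{align*}
 \Delta\ge\ell(v,\eta;\Sigma)-\ell(v,\eta_i;\Sigma)
 &=\sum_jw_j\{(1-s_j)t_j+s_j(e^{-t_j}-1+t_j)\}\\
 &\ge L^{-C}\frac{x^2}{1+x}-L^Cx\sqrt\Delta .
\end{align*}
Considering $x\le1$ and $x>1$ separately gives
\begin{equation}\label{eq:quad}
 \min\{1,\|v-\gamma_i\|^2+\|\eta-\eta_i\|^2\}\lesssim\Delta .
\end{equation}
In particular $\|\cH^{-1}\|\lesssim1$.

On a complex ball of radius $L^{-C}$ about $(\xi,\theta)=(0,\theta^*)$, the argument of the logarithm in \eqref{eq:ext} is within $1/(2L)$ of $\gamma_i^\top H\gamma_i\ge1/L$. So $\ell$ is holomorphic there, with $|\ell|\lesssim1$. By Cauchy's inequalities, its first three derivatives are $\lesssim1$ on the ball of half the radius.

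The map $\xi\mapsto\xi-\cH^{-1}\nabla_\xi\ell(\xi;\theta)$ therefore has derivative of norm $\lesssim\|\xi\|+\|\theta-\theta^*\|$. Its value at $0$ has norm $\lesssim\|\theta-\theta^*\|$. Choose $r_1$, and then $r$, as sufficiently large negative powers of $L$. For $\|\theta-\theta^*\|<r$, the map is a $1/2$-contraction of $\{\|\xi\|\le r_1\}$ into itself. Its fixed point is the only critical point in this set, and the Hessian there is nonsingular. The fixed point is holomorphic in $\theta$, as a uniform limit of holomorphic iterates.

Finally, $|\ell(\cdot;A)-\ell(\cdot;\Sigma)|\lesssim r$ uniformly over real $\|v\|=1$ and $\|\eta\|\le\bar r$. Take $r$ small enough. By \eqref{eq:coer} and convexity in $\eta$, the minimum of $\ell(\cdot;A)$ is attained, and only in this set. Any minimizer has $\Delta\lesssim r$. By \eqref{eq:quad} it lies in $\{\|\xi\|\le r_1\}$, up to the sign of $v$, so it is the fixed point.
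\end{proof}

\begin{lemma}\label{lem:U}
There is a deterministic $\rho\lesssim N_i^{-1/2}$ with the following properties.
\begin{enumerate}[(a)]
\item $\PP(\|\hat\theta-\theta^*\|>\rho\mid\cF)\le m^{-2}$.
\item For $1\le k\le K$ there is a random variable $X_k$, with $\|X_k\|_2\le(\rho/2)^k$, such that
\[
 \bigl|U[F(\theta(A)-\theta^*)]\bigr|\le X_k\sup_{\|\theta\|\le1}|F(\theta)|
\]
simultaneously for all continuous homogeneous polynomials $F$ of degree $k$ on $\mathbb B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $\hat\theta_\lambda-\theta^*_\lambda$ is an average of $N_i$ independent centered variables with subexponential norm at most $CL$. By Bernstein's inequality, its $L^\nu$ norm is at most $C\nu LN_i^{-1/2}$ for $\nu\ge2$. Sum with the weights $\omega_\lambda$, and apply Markov's inequality with $\nu=2\log m$.

(b) Let $Z_j=w_j\tilde Z_j$ with $\|\tilde Z_j\|\le\sqrt{N_i}/L$. The argument of $G_b$ in $\mathcal G(Z)$ is $t_b\tilde Z_j/N_i$, of norm at most $2p/(L\sqrt{N_i})$. The variable $\|Y_b\|_F^2/L$ is stochastically smaller than $\chi^2_{2p^2}$. By \eqref{eq:Gbound} and \eqref{eq:Gmean}, $\E|G_b-1|^2\le C/N_i$ and $|\E G_b|\ge1/C$. Hence $\E|G_b/\E G_b|^2\le1+C/N_i$. There are at most $N_i$ blocks, and they are independent, so
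\[
 \|\mathcal G(Z)e^{-\langle Z,\Sigma\rangle}\|_2\le C.
\]

Each coordinate has the form $\theta_\lambda(A)=\langle Z^\lambda,A\rangle$ with $\|Z_j^\lambda\|\le w_j$. By \eqref{eq:U} and the Leibniz rule, $U[\prod_{l\le k}\theta_{\lambda_l}(A-\Sigma)]$ is the derivative $\partial_{s_1}\cdots\partial_{s_k}$ at $0$ of $\mathcal G(Z)e^{-\langle Z,\Sigma\rangle}$, where $Z=\sum_ls_lZ^{\lambda_l}$. Cauchy's formula on $|s_l|=\sqrt{N_i}/(kL)$ bounds its $L^2$ norm by $C(kL/\sqrt{N_i})^k$. Define
\[
 X_k=e^k\sum_{\lambda_1,\dots,\lambda_k}\omega_{\lambda_1}\cdots\omega_{\lambda_k}
 \Bigl|U\Bigl[\prod_l\theta_{\lambda_l}(A-\Sigma)\Bigr]\Bigr|.
\]
Then $\|X_k\|_2\le C(eKL\bar\omega/\sqrt{N_i})^k$, which is at most $(\rho/2)^k$ for a suitable $\rho$.

By polarization, the symmetric $k$-linear form of $F$ has norm at most $(k^k/k!)\sup|F|\le e^k\sup|F|$. Its coefficient at $(\lambda_1,\dots,\lambda_k)$ is thus at most $e^k\omega_{\lambda_1}\cdots\omega_{\lambda_k}\sup|F|$ in modulus. We may apply $U$ term by term, because polynomials in $A$ of degree at most $k$ form a finite-dimensional space.
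\end{proof}

Let $\cE'$ be the event that $\|\hat\theta-\theta^*\|\le\rho$ in every cluster. Its conditional probability is at least $1-1/m$.

\begin{lemma}\label{lem:exp}
Let $\varphi$ be as in Step 2, and suppose it is holomorphic with $|\varphi|\lesssim1$ within complex distance $1/L$ of $(\gamma_i,\eta_i)$. Put $f(\theta)=\varphi(v(\theta),\eta(\theta))$. On $\cE'$,
\[
 [\varphi]_i=\varphi(\gamma_i,\eta_i)+R_{i1}+R_{i2}+R_{i3},\qquad R_{i1}=f'(\theta^*)(\hat\theta-\theta^*).
\]
Given $\cF$, the variables $R_{i1}$ and $R_{i2}$ are centered and depend only on the data of cluster $i$. Moreover,
\[
 \|R_{i1}\|_2\lesssim N_i^{-1/2},\qquad\|R_{i2}\|_2\lesssim N_i^{-1},\qquad\|R_{i3}1_{\cE'}\|_2\lesssim(mN_i)^{-1}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $|\varphi|\le1$. Let $P^*$ and $\hat P$ be the degree-$K$ Taylor polynomials of $f$ at $\theta^*$ and $\hat\theta$. We compose them with $A\mapsto\theta(A)$ when applying $U$. By Lemma~\ref{lem:hol}, $[\varphi]_i=U[\hat P]$ on $\cE'$.

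The homogeneous part $f_k$ of $f$ at $\theta^*$ is bounded by $r^{-k}$ on the unit ball. We have
\[
 U[P^*]=f(\theta^*)+R_{i1}+R_{i2},\qquad R_{i2}=\sum_{k=2}^KU[f_k(\theta(A)-\theta^*)].
\]
Every term of degree $k\ge1$ is centered, by unbiasedness of $U$. By Lemma~\ref{lem:U}, its $L^2$ norm is at most $\{\rho/(2r)\}^k$. This gives the first two bounds.

Let $R_{i3}=U[\hat P-P^*]$. On $\cE'$, $f$ is bounded by $1$ on the ball of radius $r/2$ about $\hat\theta$. Thus, on $\|\theta-\theta^*\|\le\rho$, both Taylor polynomials are within $2(4\rho/r)^{K+1}$ of $f$. By Cauchy's inequality, every homogeneous part of $\hat P-P^*$ about $\theta^*$ is bounded by $4(4\rho/r)^{K+1}$ on this ball. Lemma~\ref{lem:U}(b) holds for all polynomials at once, so it applies to these data-dependent ones:
\[
 |R_{i3}|1_{\cE'}\le4(4\rho/r)^{K+1}\Bigl(1+\sum_{k=1}^K\rho^{-k}X_k\Bigr).
\]
The last factor has $L^2$ norm at most $2$. Finally, $4\rho/r\le N_i^{-1/3}$, and $N_i^{-K/3}\le(mN_i)^{-1}$ by the choice of $K$.
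\end{proof}

Define $D_{jk}$ like $\hat D_{ijk}$, but with the gradient taken at $\Sigma$. The linear term for the $k$th coordinate of $(v,\eta)$ is
\begin{equation}\label{eq:lin}
 N_i^{-1}\sum_{j,t}\{y_{ijt}^\top D_{jk}y_{ijt}-\tr(D_{jk}\Sigma_j)\}.
\end{equation}
The map $A_j\mapsto\theta(A)$ has Lipschitz constant at most $w_j\bar\omega$. Cauchy's inequalities therefore give $\|D_{jk}\|\lesssim1$ and, on $\cE'$, $\|\hat D_{ijk}-D_{jk}\|\lesssim N_i^{-1/2}$. Let $V_i$ be the conditional covariance matrix of \eqref{eq:lin}.

\begin{lemma}\label{lem:var}
\begin{enumerate}[(a)]
\item The restriction of $N_iV_i$ to $\gamma_i^\perp\times\mathbb R^d$ has eigenvalues in $[L^{-C},L^C]$.
\item If $\gamma_i$ is an eigenvector of every $\Sigma_j$, then $V_{i,u}=W_i^{-1}$.
\item $\E(\|\hat V_i-V_i\|1_{\cE'}\mid\cF)\lesssim N_i^{-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The upper bound follows from \eqref{eq:lin}. Put $\Delta_j=S_j-\Sigma_j$ and $h_0=\gamma_i^\top H\gamma_i$. Differentiating $\nabla_\xi\ell=0$ shows that the linear term of $\xi$ is $-\cH^{-1}(s_a,s_\eta)$, where
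\begin{align*}
 s_a&=2\sum_jw_j\bigl\{(e^{-\mu_j}-h_0^{-1})\Gamma^\top\Delta_j\gamma_i+h_0^{-2}(\gamma_i^\top\Delta_j\gamma_i)\Gamma^\top H\gamma_i\bigr\},\\
 s_\eta&=-\sum_jw_je^{-\mu_j}(\gamma_i^\top\Delta_j\gamma_i)z_j .
\end{align*}
Take a unit vector $u\perp\gamma_i$, and minimize $\ell(u,\eta;\Sigma)$ over the intercept with the slopes fixed at those of $\eta_i$. The definition of $g_i$ gives $\sum_jw_je^{-\mu_j}u^\top\Sigma_ju\ge e^{g_i}u^\top Hu/h_0$. Hence $\sum_jw_j(e^{-\mu_j}-h_0^{-1})u^\top\Sigma_ju\ge L^{-3}$, and so
\[
 \sum_jw_j(e^{-\mu_j}-h_0^{-1})^2\ge L^{-8}.
\]
Let $\varsigma^2=N_i\Var(\lambda_a^\top s_a+\lambda_\eta^\top s_\eta)$. Condition on all the projections $\gamma_i^\top y_{ijt}$. The conditional covariance of $\Gamma^\top y_{ijt}$ is at least $I/L$, and taking the mean of the conditional variance gives $\varsigma^2\ge4L^{-10}\|\lambda_a\|^2$. Since $\Var(s_\eta)=2Q/N_i$, the triangle inequality also gives $\varsigma\ge C_0^{-1/2}\|\lambda_\eta\|-L^C\|\lambda_a\|$. Together these yield $\|\lambda_a\|+\|\lambda_\eta\|\lesssim\varsigma$. Now use $\|\cH\|\lesssim1$.

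(b) The mixed block of $\cH$ is $-2\sum_jw_je^{-\mu_j}\Gamma^\top\Sigma_j\gamma_iz_j^\top=0$, and its $\eta$ block is $Q$. The linear term of $\eta$ is therefore $-Q^{-1}s_\eta$, with covariance $2Q^{-1}/N_i$.

(c) Replacing $\hat D_{ijk}$ by $D_{jk}$ in \eqref{eq:Vhat} causes an error whose mean on $\cE'$ is $\lesssim N_i^{-3/2}$. After the replacement, the mean is $2N_i^{-2}\sum_jT_{ij}\tr(D_{jk}\Sigma_jD_{jl}\Sigma_j)=(V_i)_{kl}$. The $j$th summand is $T_{ij}$ times a $U$-statistic of order two, so its variance is $\lesssim T_{ij}$. Independence of the units gives a total standard deviation $\lesssim N_i^{-3/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For bounded deterministic weights $k_i$, Lemma~\ref{lem:exp} and conditional independence give, on $\cE$,
\begin{equation}\label{eq:avg}
 \Bigl\|1_{\cE'}\,\frac1m\sum_ik_i\{[\varphi]_i-\varphi(\gamma_i,\eta_i)\}\Bigr\|_2
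 =O(m^{-1/2}N^{-2/5}+m^{-1})=o(m^{-1/2}).
\end{equation}
Recall that $\PP(\cE\cap\cE')\to1$.

\textit{Parts (ii)--(v).} Apply \eqref{eq:avg} to the monomials in $\eta$ of degree one and two. Up to $o_p(m^{-1/2})$, $(\hat\beta_0,\hat\beta_c,\hat\sigma^2)$ is the maximum likelihood estimator in the normal linear regression of $\beta_0+x_i^{c\top}\beta_c+\varepsilon_i$ on $(1,x_i^c)$. In the same sense, $\hat\beta_2$ and $\hat\Omega$ are the sample mean and covariance of the vectors $\beta_2+\vartheta_i$. The four limits are the classical ones for normal samples, since $\sum_ix_i^c=0$.

\textit{Part (i).} Let $\mathcal V=\sum_iW_iV_{i,u}W_i$ and $s=\sum_iN_i^{9/10}$. The eigenvalues of $W_i$ are of order $N_i$, so Lemma~\ref{lem:var}(a) gives $\mathcal V\succeq sI$ on $\cE$. Lemma~\ref{lem:exp} with $\varphi=\eta_u$ gives
\[
 \cW(\hat\beta_u-\beta_u)=\sum_iW_iR_{i1}+\sum_iW_iR_{i2}+\sum_iW_iR_{i3}.
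\]
The second sum has conditional second moment at most $\sum_iN_i^{1/10}=o(s)$. On $\cE'$, the third has $L^2$ norm at most $\max_iN_i^{1/10}=o(\sqrt s)$.

By \eqref{eq:lin}, the first sum has one conditionally independent centered term per observation, and its covariance is $\mathcal V$. The third absolute moments of these terms add up to at most $\sum_iN_i^{11/10}\le s^{11/9}=o(s^{3/2})$. By Lyapunov's theorem, the standardized sum is asymptotically $\cN(0,I)$ given $\cF$, uniformly on $\cE$. The standardized $\hat\beta_c-\beta_c$ equals an $\cF$-measurable standard normal vector plus $o_p(1)$. The two blocks are therefore asymptotically independent.

By Lemma~\ref{lem:var}(c), $\sum_iW_i(\hat V_{i,u}-V_{i,u})W_i=O_p(\sum_iN_i^{3/5})=o_p(s)$. Let $V$ be $\hat V$ with $V_{i,u}$ and $\sigma^2$ in place of their estimates. Then $V^{-1/2}\hat VV^{-1/2}\to I$ in probability. This implies $\hat V^{-1/2}V^{1/2}\to I$, because that matrix is asymptotically orthogonal and has positive eigenvalues. The first statement follows.

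In the eigenvector case, Lemma~\ref{lem:var}(b) gives $V^{-1}=\diag(\cW,\sigma^{-2}\sum_ix_i^cx_i^{c\top})$. Let $\pi_i$ be the coefficient vector in the weighted regression of $x_{1ij}^\top\lambda$ on $(1,x_{2ij})$ within cluster $i$. Then $\pi_i=(x_i^{c\top}\lambda_c,0)+O(\|\lambda_u\|)$, and minimizing in \eqref{eq:J} gives
\[
 \lambda^\top\cJ_n\lambda=\lambda_u^\top\cW\lambda_u+\sum_i\pi_i^\top\{\Xi+O(N^{-1})\}^{-1}\pi_i .
\]
If $\lambda^\top V^{-1}\lambda=1$, then $m\|\lambda_u\|^2=O(N^{-1})$, so the right side is $1+O(N^{-1/2})$. Thus $V^{1/2}\cJ_nV^{1/2}\to I$, which proves the second statement.

\textit{Part (vi).} Represent an axis by a unit vector with a random sign. Its density is $C_p(\|\zeta\|)\cosh(\zeta^\top v)$, where $\zeta=\kappa\gamma$. Let $\mathcal L$ be the average log-likelihood of the true axes.

The density determines $\pm\zeta$, since its modes are $\pm\gamma$ and the ratio of its maximum to its minimum is $\cosh\kappa$. By rotational symmetry about $\gamma$, the Fisher information is
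\[
 \mathcal I=\Var\{\gamma_i\tanh(\kappa\gamma^\top\gamma_i)\}=\mathcal I_1\gamma\gamma^\top+\mathcal I_2(I-\gamma\gamma^\top)\succ0 .
\]

Let $\zeta$ be within complex distance $1/4$ of the real ball of radius $\bar\kappa$, and let $v$ be within $1/L$ of $\gamma_i$. For large $m$, $|\mathrm{Im}\,\zeta^\top v|\le1/2$, so $\log\cosh(\zeta^\top v)$ is holomorphic and bounded. Hence \eqref{eq:avg} bounds $\hat{\mathcal L}(\zeta)-\mathcal L(\zeta)$ in $L^2$, uniformly over such $\zeta$. This difference is holomorphic in $\zeta$. Cover the real ball by finitely many polydiscs and apply Cauchy's formula. The difference and its first two derivatives are then $o_p(m^{-1/2})$ uniformly on the real ball.

The log-density is smooth on a compact set, so $\mathcal L$ and its Hessian obey uniform laws of large numbers. By identifiability, the maximizers of $\hat{\mathcal L}$ and $\mathcal L$ both converge to $\kappa\gamma$, up to sign. Expanding their score equations shows that both equal
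\[
 \kappa\gamma+\mathcal I^{-1}\nabla\mathcal L(\kappa\gamma)+o_p(m^{-1/2}).
\]
The central limit theorem and the delta method give (vi). This also completes the proof of the final assertion of the theorem.

\textit{Part (vii).} Choose the sign of $\hat v_i$ so that $\hat v_i=v(\hat\theta)$; this does not affect $\hat V_{i,v}$. On $\cE\cap\cE'$, $\hat v_i-\gamma_i$ differs from its linear term by $\lesssim N_i^{-1}$. The linear term lies in $\gamma_i^\perp$. By Lemma~\ref{lem:var}(a) and Lyapunov's theorem,
\[
 (\hat v_i-\gamma_i)^\top V_{i,v}^+(\hat v_i-\gamma_i)\tod\chi^2_{p-1}.
\]
Differentiating $\|v_i(A)\|^2=1$ gives $\hat V_{i,v}\hat v_i=0$ and $V_{i,v}\gamma_i=0$. The statistic in (vii) therefore equals $(\hat v_i-\gamma_i)^\top\hat V_{i,v}^+(\hat v_i-\gamma_i)$. If a symmetric matrix $M$ has kernel spanned by a unit vector $v$, then $M^+=(M+vv^\top)^{-1}-vv^\top$. By Lemma~\ref{lem:var}(a) and (c), it follows that $(N_i\hat V_{i,v})^+-(N_iV_{i,v})^+=O_p(L^CN_i^{-1/2})$. Since $N_i\|\hat v_i-\gamma_i\|^2\lesssim1$, the two quadratic forms differ by $o_p(1)$.
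\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\begin{proof}
Put $s_j(v)=v^\top\Sigma_jv$. Minimizing over the intercept gives
\begin{equation}\label{eq:Phi}
 \Phi_i(v)=1+\log\frac{M(s(v))}{v^\top Hv},\qquad
 M(s)=\min_\eta\sum_jw_js_je^{-(z_j-\bar z)^\top\eta}.
\end{equation}
The function $M$ is increasing, homogeneous of degree one and superadditive. For $v=\gamma_i\cos\phi+u\sin\phi$ we have $s(v)=s(\gamma_i)\cos^2\phi+s(u)\sin^2\phi$. Superadditivity and concavity of the logarithm give
\[
 \Phi_i(v)\ge(1-\pi)\Phi_i(\gamma_i)+\pi\Phi_i(u),\qquad
 \pi=\frac{u^\top Hu}{v^\top Hv}\sin^2\phi\ge\frac{\lambda_{\min}(H)}{\lambda_{\max}(H)}\sin^2\phi .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
The two models differ only on a rare set of weakly identified clusters. It suffices to construct, for each cluster, two laws whose data distributions differ by $O(m^{-3})$, and to take products over clusters. Errors between measures are in total variation. The constants $c,C$ depend only on $C_0$, the dimensions and $(\beta_1,\psi)$. Put
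\[
 h=\exp\{-\sqrt{(a/2)\log m}\},\qquad k=\lceil9\log m/\log(1/h)\rceil=O(\sqrt{\log m}).
\]
Then $N_i\le1/h$, and both $1/h$ and $2^k$ are $m^{o(1)}$.

A \emph{label} $(v,b)$ is a value of $\gamma_i$ and of $(\beta_0+\varepsilon_i,\beta_2+\vartheta_i)$. It determines the predictors $\mu_j=\mu_j(b)$. Let $\Pi,\Pi'$ be the laws of the label under $\psi,\psi_m$, and let $\nu,\nu'$ be the laws of $b$. Call a triple $(v,b,\Sigma)$ \emph{flat} if
\[
 \Sigma_jv=e^{\mu_j}v\quad\text{and}\quad\|e^{-\mu_j}\Sigma_j-I\|\le h^2\quad\text{for all }j.
\]

\textit{Step 1: opening a gap.} Let $r$ be the norm of the slope vector $(\beta_2+\vartheta_i,\beta_u)$, so that $r\ge r_0:=\|\beta_u\|$. Put $t_j=(\mu_j-\bar\mu)/r$, with $\bar\mu=\sum_jw_j\mu_j$. By (A1), $|t_j|\le2C_0$, $\sum_jw_jt_j=0$ and $\sum_jw_jt_j^2\ge1/C_0$. For a flat triple, define
\[
 \Sigma_j(s)=e^{\mu_j}vv^\top+e^{-st_j}(\Sigma_j-e^{\mu_j}vv^\top),\qquad0\le s\le r_0 .
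\]
This array satisfies \eqref{eq:model} with the same label. All eigenvalues of $e^{-\mu_j}\Sigma_j(s)$ lie in $[1/C,C]$.

Let $F(x)=\log\sum_jw_je^{xt_j}$. For the array $\Sigma(s)$ we have $\Phi_i(v)=1-F(r)$. For a unit vector $u\perp v$, we have $u^\top\Sigma_j(s)u=e^{\bar\mu+(r-s)t_j}\{1+O(h^2)\}$, so \eqref{eq:Phi} gives $\Phi_i(u)=1-F(r-s)+O(h^2)$. Convexity, $F(0)=0$ and \eqref{eq:elem} give
\[
 F(r)-F(r-s)\ge sF(r)/r\ge sF(r_0)/r_0\ge cs .
\]
By Lemma~\ref{lem:gap}, the gap of $\Sigma(s)$ is at least $cs$ for $h\le s\le r_0$ and large $m$.

The \emph{default array} of a label is $\Sigma(r_0)$ built from $\Sigma_j=e^{\mu_j}I$. Its gap is at least $c$.

\textit{Step 2: extrapolation.} Let $p_s$ be the density of the cluster's data under $\Sigma(s)$. It is holomorphic in $s$, and Gaussian integration gives
\[
 \int|p_s|=\prod_j\cos(t_j\,\mathrm{Im}\,s)^{-(p-1)T_{ij}/2}\le2\qquad\text{for }|\mathrm{Im}\,s|\le cN_i^{-1/2}.
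\]
By Cauchy's formula, $\int|\partial_s^kp_s|\le2\,k!\,(C\sqrt{N_i})^k$ for real $s$. Writing a $k$th difference as an integral of the $k$th derivative yields, for large $m$,
\begin{equation}\label{eq:extrap}
 \int\Bigl|p_0-\sum_{l=1}^k(-1)^{l-1}\binom klp_{lh}\Bigr|
 \le2(Ckh\sqrt{N_i})^k\le2h^{k/3}\le2m^{-3}.
\end{equation}
The coefficients sum to one, their absolute values sum to less than $2^k$, and $kh\le r_0$.

\textit{Step 3: changing the labels without changing the arrays.} We construct a signed measure $\Lambda$ on flat triples such that
\begin{enumerate}[(a)]
\item its $\Sigma$-marginal is zero;
\item its label marginal is $\Pi'-\Pi+O(m^{-3})$;
\item the label marginal of $|\Lambda|$ is at most $m^{-a+o(1)}\Pi$.
\end{enumerate}
Use affine coordinates for $b$ in which $\nu$ is standard normal. Let $\upsilon$ be the uniform law on the sphere, so that $\upsilon\otimes\nu\le C\Pi$.

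Put $\delta=h^3$ and $\varrho=\sqrt{1-\delta^2}$. Let $\mathsf P$ be the Markov kernel $b\mapsto b'=\varrho b+\delta Z$, with $Z$ standard normal. It preserves $\nu$. The law $\nu'\mathsf P^n$ is normal, with mean and covariance within $Cm^{-a}\varrho^n$ of those of $\nu$. Its density relative to $\nu$ is therefore $1+O(m^{-a}\varrho^n\log^2m)$ on $\|b\|\le\log m$, and is within $Cm^{-a}\varrho^n$ of $1$ in $L^2(\nu)$. Define
\[
 \chi=\sum_{n\ge0}(\nu'\mathsf P^n-\nu),\qquad\text{so that}\qquad\chi-\chi\mathsf P=\nu'-\nu .
\]
Since $\sum_n\varrho^n\le2\delta^{-2}=m^{o(1)}$, we have $|\chi|\le m^{-a+o(1)}\nu$ on $\|b\|\le\log m$. By Cauchy-Schwarz, $|\chi|$ has mass $O(m^{-3})$ outside this set.

Give $b$ the measure $\chi$, let $Z$ be standard normal, and let $(v,v')$ be a uniform orthonormal pair. Restrict the product measure to $\|b\|,\|Z\|\le\log m$. Set
\[
 \Sigma_j=e^{\mu_j(b)}vv^\top+e^{\mu_j(b')}(I-vv^\top).
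\]
Since $\|b-b'\|\le2\delta\log m=o(h^2)$, both $(v,b,\Sigma)$ and $(v',b',\Sigma)$ are flat. Let $\Lambda_1$ be the image measure of the first triple minus that of the second. Its $\Sigma$-marginal is zero, and its label marginal is $\upsilon\otimes(\nu'-\nu)+O(m^{-3})$. It satisfies (c), because $\mathsf P$ preserves $\nu$.

Next restrict $\Pi'-\Pi-\upsilon\otimes(\nu'-\nu)$ to $\|b\|\le\log m$, attach the array $\Sigma_j=e^{\mu_j(b)}I$, and call the result $\Lambda_2$. Its $b$-marginal vanishes, and hence so does its $\Sigma$-marginal. Its label density relative to $\Pi$ is $O(m^{-a}\log^2m)$. Thus $\Lambda=\Lambda_1+\Lambda_2$ satisfies (a)--(c).

\textit{Step 4: the two models.} In $\Lambda$, replace each triple $(v,b,\Sigma)$ by the triples $(v,b,\Sigma(lh))$, $1\le l\le k$, with the coefficients in \eqref{eq:extrap}. Write the resulting signed measure in Jordan form as $\Lambda_+-\Lambda_-$. It has the same label marginal as $\Lambda$, and total mass zero. By (a) and \eqref{eq:extrap}, the measures that $\Lambda_+$ and $\Lambda_-$ induce on the data differ by $O(m^{-3})$. By (c), their label marginals $M_\pm$ are at most $m^{-a/2}\Pi$ for large $m$.

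Let $\Lambda_0$ be the positive measure $\Pi-M_-$ with default arrays attached. Then $\Lambda_0+\Lambda_-$ and $\Lambda_0+\Lambda_+$ are probability laws whose data distributions differ by $O(m^{-3})$. The first has label law exactly $\Pi$. By (b), the second has a label law $\Pi''$ within $O(m^{-3})$ of $\Pi'$. Keep its conditional law of $\Sigma$ on the common part $\Pi'\wedge\Pi''$, and use default arrays on $\Pi'-\Pi'\wedge\Pi''$. This changes the law by $O(m^{-3})$ and makes its label law exactly $\Pi'$.

It remains to check (A3). In both models $\|\log\Sigma_j\|\le|\mu_j(b)|+C$ with $b$ normal, which gives the first tail bound. The gap is always at least $ch$. It is at least $c$ except on an event of probability at most $m^{-a/2}=\exp\{-\log^2(1/h)\}$. Hence $\PP(g_i<ce^{-t})\le e^{-t^2}$ for all $t\ge0$. So (A3) holds with a constant $C_1$ that depends on neither $m$ nor $a$.
\end{proof}

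\section{Details of the Algorithm}\label{app:details}

We verify the properties of $G_b$ used above. Each homogeneous term in $B$ of its defining integral is unchanged when $B$ is multiplied on the right by an orthogonal matrix. By the first fundamental theorem for the orthogonal group, such a polynomial is a polynomial in $BB^\top$. This identity extends to complex $B$. Every complex symmetric $Z$ has a Takagi factorization $Z=BB^\top$ with $\|B\|^2=\|Z\|$. Thus $G_b$ is well defined and entire, and
\begin{equation}\label{eq:Gbound}
 |G_b(Z)-1|\le\cosh\bigl(\sqrt{2p\|Z\|}\,\|Y_b\|_F\bigr)-1 .
\end{equation}
Let $y_s^\top$ and $o_s^\top$ be the rows of $Y_b$ and $O$. Then $\tr(O^\top Y_bB)=\sum_sy_s^\top Bo_s$ and $\sum_so_so_s^\top=I$. The normal moment generating function gives
\begin{equation}\label{eq:Gmean}
 \E\{G_b(Z)\mid\cF\}=\int\exp\Bigl(\sum_so_s^\top B^\top\Sigma_{ij}Bo_s\Bigr)dO=\exp\{\tr(Z\Sigma_{ij})\}.
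\end{equation}
Therefore $\E\{\mathcal G_i(Z)\mid\cF\}=e^{\langle Z,\Sigma_i\rangle}$. The bound \eqref{eq:Gbound} justifies differentiation under the expectation, which proves that $U_i$ is unbiased.

Finally, $\int o_so_t^\top dO$ equals $I/t_b$ if $s=t$ and $0$ otherwise. The linear term of $G_b$ is thus $\tr(ZY_b^\top Y_b)/t_b$, and that of $\mathcal G_i$ is $\langle Z,S_i\rangle$. Hence $U_i[P]=P(S_i)$ for affine $P$.

\end{document}
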